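# Mixture representations with exponential family weights: classification and information loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixture representations whose weights form an exponential family of the same dimension as the parameter. A location family on the real line has such a representation, with weights of bounded Fisher information, if and only if its error distribution has a normal or a Gumbel convolution factor. For the noncentral family of a symmetric distribution the corresponding condition is a normal or a hyperbolic secant factor, and the weights can then be chosen Poisson or geometric. This gives an explicit representation in the Cauchy case, while none with exponential family weights exists in the double exponential case. We also classify the multivariate location families with an irreducible orthogonal symmetry group. Finally, with any discrete exponential family as weights, the noncentral chi-squared family retains asymptotically at most half of the Fisher information along some sequence of parameters tending to infinity.

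## 1. Introduction

Let $\{P_\theta:\theta\in\Theta\}$ be a family of probability measures, with $\Theta\subset\mathbb R^d$ open. By an *exponential representation* of the family we mean an identity

$$P_\theta(B)=\int Q(t,B)\,W_{\eta(\theta)}(dt),\qquad W_\lambda(dt)=e^{\lambda\cdot t-\psi(\lambda)}\,\nu(dt).\tag{1}$$

Here $Q$ is a Markov kernel, $\nu$ is a $\sigma$-finite measure on $\mathbb R^d$, and $\psi(\lambda)=\log\int e^{\lambda\cdot t}\nu(dt)$. The *link* $\eta$ is a continuously differentiable map from $\Theta$ to the interior of $\{\psi<\infty\}$. The Fisher information of the weights is

$$J(\theta)=D\eta(\theta)^{\top}\,\nabla^2\psi(\eta(\theta))\,D\eta(\theta).$$

We call (1) *bounded* if $J$ is bounded on $\Theta$. We call it *discrete* if $\nu$ is concentrated on a countable set. It is then a discrete mixture representation in the sense of Baringhaus and Grübel [2].

The model case is the formula

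$$\chi_n^2(\theta^2)=\sum_{k=0}^\infty \mathrm{Po}(\theta^2/2)(\{k\})\,\chi^2_{n+2k},\qquad\theta>0,\tag{2}$$

which is discrete and has $J\equiv2$. For $n=1$ it concerns the law of $(X+\theta)^2$, or equivalently of $|X+\theta|$, with $X$ standard normal. If $X$ has some other symmetric distribution $\mu$, the laws of $|X+\theta|$ form the *noncentral family* of $\mu$.

In [1], Baringhaus and Grübel found a representation with negative binomial weights in the hyperbolic secant case, and another explicit representation in the logistic case. They asked for similar results for the Cauchy and double exponential distributions. In [2] they obtained discrete mixture representations for all symmetric unimodal densities. These are built from dyadic decompositions of intervals, and the authors remark that they are less usable than (2). They also showed that, for $n=1$, the fraction of Fisher information retained in (2) increases to $1/2$ as $\theta\to\infty$. Explicit representations on spheres followed in [3].

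This leaves two questions. Which distributions have a representation of the classical type? Can the loss of one half be avoided? We answer the first for bounded exponential representations and the second for discrete exponential representations.

The first question leads back to location families. Dynkin [5] and Ferguson [6] showed that such a family is *itself* a one-parameter exponential family only in the normal and log-gamma cases. It is also known that one dominated location family is a randomization of another exactly when the second error distribution is a convolution factor of the first; see Torgersen [11]. That result rests on averaging a kernel over translations. In (1), however, the weights need not have any invariance, and a mixture of translated exponential families is in general not exponential.

In statistical terms, (1) describes incomplete data from an exponential family, as studied by Sundberg [10] and by Dempster, Laird and Rubin [4]. The search for complete data with little excess information is the theme of Meng and van Dyk [8].

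Section 2 contains the classifications for location families (Theorem 1) and noncentral families (Theorem 3). Neither assumes any smoothness or moments of $\mu$. Section 3 treats the multivariate case under a symmetry assumption. In Section 4 we show that the loss of one half is unavoidable (Theorem 9) and comment on the EM algorithm. Section 5 lists some open problems. Proofs are collected in the appendix.

## 2. Existence of exponential representations

A distribution $\mu_1$ is a *factor* of $\mu$ if $\mu=\mu_1*\mu_2$ for some distribution $\mu_2$. Three kinds of factors will appear:

- a *normal* factor is $N(0,\sigma^2)$ with $\sigma>0$;
- a *Gumbel* factor is the law of $b\log E$, where $b\neq0$ and $E$ is standard exponential;
- a *hyperbolic secant* factor is the law $\mathrm{HS}(c)$ with density $(c/\pi)\operatorname{sech}(cx)$, where $c>0$.

In $\mathbb R^d$ the same terms refer to the $d$-fold products of these laws.

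**Theorem 1.** *Let $\mu$ be a probability measure on $\mathbb R$ and let $\Theta$ be an unbounded open interval. Then $\{\mu*\delta_\theta:\theta\in\Theta\}$ has a bounded exponential representation if and only if $\mu$ has a normal or a Gumbel factor.*

The main work is in the necessity part. The representation imposes a differential inequality on the log-density of $\mu$, with $\eta''/\eta'$ as a coefficient. If this coefficient changes sign, the score of $\mu$ must be bounded. If it does not, then either a limit of translated representations has an affine link, or the natural parameter is, up to an affine change, a Bernstein function of an exponential of $\theta$.

**Remark 2.** (a) Neither alternative can be omitted. Comparing tails shows that a normal law has no Gumbel factor and that a Gumbel law has no normal factor.

(b) Taking logarithms gives a version for scale families. For a positive random variable $X$, the laws of $e^\theta X$, $\theta\in\mathbb R$, have a bounded exponential representation if and only if $X$ is a scale mixture of a lognormal, Weibull or Fréchet variable of fixed shape.

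For noncentral families, any bounded exponential representation can be replaced by a discrete one of a very specific form.

**Theorem 3.** *Let $X$ have a symmetric distribution $\mu$ and let $P_\theta$ be the law of $|X+\theta|$. The following are equivalent.*

(a) *For some $\theta_0\ge0$, the family $\{P_\theta:\theta>\theta_0\}$ has a bounded exponential representation.*

(b) *$\mu$ has a normal or a hyperbolic secant factor.*

(c) *There are probability measures $Q_k$ with $P_\theta=\sum_{k=0}^\infty w_\theta(k)Q_k$ for all $\theta\geq 0$, where either*

$$w_\theta(k)=\mathrm{Po}\Big(\frac{\theta^2}{2\sigma^2}\Big)(\{k\})\qquad\text{or}\qquad w_\theta(k)=\operatorname{sech}^2(c\theta)\tanh^{2k}(c\theta),\tag{3}$$

*with a constant $\sigma>0$ or $c>0$.*

Thus, up to adding independent noise, the normal and hyperbolic secant distributions considered in [1] are the only symmetric laws with property (a). The second alternative in (b) is easy to check. Let $\mathcal A$ be the class of functions $h:\mathbb R^d\to(0,\infty)$ such that $\log h$ extends holomorphically, with bounded gradient, to some strip $\{\zeta\in\mathbb C^d:|\operatorname{Im}\zeta_j|<a\text{ for all }j\}$.

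**Proposition 4.** *A distribution on $\mathbb R^d$ has a hyperbolic secant factor if and only if it has a density in $\mathcal A$.*

In particular, geometric weights can be used for the logistic distribution and for every Student distribution.

**Example 5.** Let $X$ be standard Cauchy. The identity

$$e^{-|\omega|}=\frac1{\cosh\omega}\cdot\frac{1+e^{-2|\omega|}}2$$

shows that $X$ has the same law as $S+2BX'$. Here $S\sim\mathrm{HS}(\pi/2)$, $B$ is uniform on $\{0,1\}$, $X'$ is standard Cauchy, and the three are independent. The proof of Theorem 3 then gives

$$|X+\theta|\overset{d}{=}|S_N+2BX'|,$$

where $N$ has the geometric law in (3) with $c=\pi/2$, and $S_k$ has density

$$\operatorname{sech}\Big(\frac{\pi x}2\Big)\sum_{j=0}^k\binom{2j}{j}4^{-j}\tanh^{2(k-j)}\Big(\frac{\pi x}2\Big),\qquad x>0.$$

The variables $N,B,X',S_0,S_1,\dots$ are independent, and only the law of $N$ depends on $\theta$.

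**Example 6.** The noncentral family of the double exponential density $f$ has no exponential representation on any open interval $\Theta\subset(0,\infty)$, bounded or not. Otherwise the disintegration that leads to (5) below would show that $\theta\mapsto f(x-\theta)+f(x+\theta)$ is continuously differentiable on $\Theta$ for almost all $x>0$. But this function has a corner at $\theta=x$.

Smoothness alone is not enough for a bounded representation. The density proportional to $e^{-x^4}$ is entire, but its tails are too light for Theorem 3(b).

**Example 7.** Boundedness cannot be dropped from Theorem 3(a). Let $f(x)$ be proportional to $e^{-x^2/2}\operatorname{sech}x$. This density is not entire and its score is unbounded, so (b) fails. With $z=\tanh^2\theta$, however, $f(x-\theta)+f(x+\theta)$ is a constant multiple of

$$\frac{e^{-\theta^2/2}}{\cosh^2\theta}\cdot\frac{e^{-x^2/2}}{\cosh^2x}\cdot\frac{e^x\cosh((x+1)\theta)+e^{-x}\cosh((x-1)\theta)}{1-z\tanh^2x}.$$

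Now $\theta^2=(\operatorname{artanh}\sqrt z)^2$ is a power series in $z$ with nonnegative coefficients, hence so is the last fraction. This gives a discrete exponential representation with link $\log z$.

## 3. Multivariate families

In higher dimensions a distribution may behave differently in different directions. This is excluded if it is invariant under a group of orthogonal matrices that acts irreducibly, that is, without nontrivial invariant subspaces. Examples are the spherically symmetric distributions and those invariant under permutations and sign changes of the coordinates.

**Theorem 8.** *Let $d\ge2$, and let $X$ have a distribution $\mu$ on $\mathbb R^d$ that is invariant under an irreducible group of orthogonal matrices. Then $\{\mu*\delta_\theta:\theta\in\mathbb R^d\}$ has a bounded exponential representation if and only if $\mu$ has a normal or a hyperbolic secant factor.*

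*If this holds and $\mu$ is also invariant under coordinatewise sign changes, then the laws of $(|X_1+\theta_1|,\dots,|X_d+\theta_d|)$ have a discrete mixture representation with weights $\prod_j w_{\theta_j}(k_j)$, $k\in\mathbb N_0^d$, where $w$ is as in (3).*

By Proposition 4, both parts apply to the spherical Student and Cauchy distributions, with geometric weights.

## 4. Statistical aspects

A representation (1) provides complete data $(T,Y)$, where $T\sim W_{\eta(\theta)}$ is sufficient and $Y\sim P_\theta$ is observed. If $i(\theta)$ denotes the Fisher information in $Y$ and $d=1$, the fraction of information retained is $i(\theta)/J(\theta)$.

### 4.1. Fisher information

The noncentral chi-squared family has many discrete exponential representations; an infinite-dimensional class is constructed in [1, Theorem 5]. None of them has a smaller value of $\sup_\theta J(\theta)$ than (2).

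**Theorem 9.** *Let $n\in\mathbb N$ and $\theta_0\ge0$. In every exponential representation of $\{\chi_n^2(\theta^2):\theta>\theta_0\}$ for which $\nu$ has at least one atom,*

$$\limsup_{\theta\to\infty}J(\theta)\ge2 .$$

Without atoms one can achieve $J\equiv1$, by taking $T\sim N(\theta,1)$ and adding an independent $\chi^2_{n-1}$ variable to $T^2$. In particular $i\le1$. Hence every discrete exponential representation satisfies

$$\liminf_{\theta\to\infty}\frac{i(\theta)}{J(\theta)}\le\frac12 .$$

The limiting loss computed for Poisson weights in [2, Section 5.2] therefore cannot be reduced within this class.

### 4.2. Sufficiency and EM

Let $d=1$. For a sample $y_1,\dots,y_n$ from $P_\theta$, the sum $T_1+\dots+T_n$ is sufficient on the enlarged space. The EM step for an interior maximum takes the form

$$\psi'(\eta(\theta_{l+1}))=\frac1n\sum_{j=1}^nE_{\theta_l}[T\mid Y=y_j].$$

Its local convergence rate in large samples is the fraction of missing information, $1-i(\theta)/J(\theta)$; see [4].

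In a location family $i$ is constant, so boundedness of $J$ means that this fraction stays away from one. Theorem 1 thus identifies all location models that have one-parameter exponential complete data with this property.

## 5. Summary and outlook

On the real line, the existence of a bounded exponential representation is decided by convolution factors: normal or Gumbel for location families, and normal or hyperbolic secant for noncentral families of symmetric laws. In the latter case Poisson and geometric weights suffice. For the chi-squared family, Poisson weights minimize the maximal Fisher information among all discrete exponential representations.

We have not classified the unbounded representations, and Example 7 shows that they cover further distributions. The multivariate problem without symmetry is also open. A natural conjecture is that $\mu$ must then have a factor that is an invertible linear image of a product of normal and Gumbel laws.

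## Appendix: Proofs

We write $\hat\mu$ for the characteristic function of $\mu$, $\|\cdot\|$ for the Euclidean norm, and $|\zeta|=\max_j|\zeta_j|$. The letter $C$ denotes positive constants that may change between occurrences. For a bounded representation, $K^2$ is an upper bound for the eigenvalues of $J$.

We begin with three lemmas. Part (b) of the first is a form of the classical Poisson formula for a strip; see [12].

**Lemma 10.** *Let $h:\mathbb R^d\to(0,\infty)$.*

(a) *Suppose there are $a,M>0$ such that, for each $x$ in a dense set, $h$ extends holomorphically to $\{|\zeta-x|<a\}$ with $|h(\zeta)|\le Mh(x)$. Then $h\in\mathcal A$.*

(b) *If $h\in\mathcal A$, then for all sufficiently large $c$ there is a function $h_c\ge0$ with*

$$h(x)=\int\prod_{j=1}^d\frac c\pi\operatorname{sech}\big(c(x_j-u_j)\big)\,h_c(u)\,du.\tag{4}$$

*Proof.* (a) By the Schwarz lemma, $|h(\zeta)/h(x)-1|\le1/2$ for $|\zeta-x|\le a':=a/(2M+2)$. So $\log h$ extends to this polydisc. By Cauchy's estimate its gradient is bounded on $\{|\zeta-x|<a'/2\}$, uniformly in $x$. These extensions agree on overlaps by the identity theorem, and their domains cover a strip.

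(b) Let the partial derivatives of $\log h$ be bounded by $L$ in the strip of half-width $a$. Choose $c>dL$ with $b:=\pi/(2c)<a$. In the closed strip of half-width $b$ we have $|\operatorname{Im}\log h|\le dLb<\pi/2$, so $\operatorname{Re}h>0$. Also $|h(\zeta)|\le C\exp(L\sum_j|\operatorname{Re}\zeta_j|)$ there.

For $d=1$, integrate $h(\zeta)/\sinh(c(\zeta-x))$ along the boundary of this strip. The only pole is at $x$, and the ends do not contribute because $c>L$. This gives (4) with $h_c(u)=\frac12\big(h(u+ib)+h(u-ib)\big)$. Doing the same in each variable gives (4) in general, with

$$h_c(u)=2^{-d}\sum_{\epsilon\in\{-1,1\}^d}h(u+ib\epsilon).$$

The terms occur in conjugate pairs, so $h_c>0$. ∎

Inequality (6) in the next lemma expresses the familiar fact that missing information is nonnegative [7, 10].

**Lemma 11.** *Consider an exponential representation of $\{\mu*\delta_\theta:\theta\in\mathbb R^d\}$.*

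(a) *The link is a real analytic diffeomorphism onto an open set, and $\mu$ has a positive real analytic density $f=e^g$. Writing $\nu(dt)Q(t,dx)=m_x(dt)\,dx$, we have, for almost all $x$,*

$$f(x-\theta)\,e^{\psi(\eta(\theta))}=\int e^{\eta(\theta)\cdot t}\,m_x(dt)\quad\text{for all }\theta.\tag{5}$$

*Further, with $\Gamma_\theta(v):=D\eta(\theta)^{-1}D^2\eta(\theta)(v,v)$,*

$$v^\top\nabla^2g(x)\,v+\Gamma_\theta(v)\cdot\nabla g(x)\ \ge\ -v^\top J(\theta)\,v\quad\text{for all }x,\theta,v\in\mathbb R^d.\tag{6}$$

(b) *If $\nabla g$ is bounded, then $\mu$ has a hyperbolic secant factor.*

(c) *If $\eta$ is affine and $J$ is bounded, then $\mu$ has a normal factor.*

*Proof.* (a) Choose $\omega>0$ with $\hat\mu(\omega e_j)\neq0$ for all coordinate vectors $e_j$. The functions

$$\Phi_j(\lambda)=\frac1{\hat\mu(\omega e_j)}\iint e^{i\omega x_j}\,Q(t,dx)\,W_\lambda(dt)$$

are real analytic and satisfy $\Phi_j(\eta(\theta))=e^{i\omega\theta_j}$. Taking arguments gives, locally, a real analytic left inverse of $\eta$. Its derivative is invertible by the chain rule, so $\eta$ is a local analytic diffeomorphism. It is injective because the laws $\mu*\delta_\theta$ are distinct. Let $\vartheta$ be its inverse.

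The measures $W_\lambda$ are mutually equivalent, hence so are all translates of $\mu$. Therefore $\mu$ is equivalent to Lebesgue measure, and the disintegration $m_x$ exists. For each $\theta$, the identity in (5) holds for almost all $x$. By Fubini's theorem, for almost every $x$ it holds for almost all $\theta$.

For such an $x$, the Laplace transform of $m_x$ is finite on a dense subset of $\eta(\mathbb R^d)$. By convexity it is finite on all of this open set, and thus analytic and positive there. So $f$ has a positive analytic version, for which (5) holds.

Laplace transforms are log-convex. Hence

$$\lambda\mapsto g(x-\vartheta(\lambda))+\psi(\lambda)\quad\text{is convex on each ball in }\eta(\mathbb R^d).\tag{7}$$

This holds for almost all $x$, and by continuity for all $x$. At $\tau=0$ the curve $\tau\mapsto\vartheta(\eta(\theta)+\tau D\eta(\theta)v)$ has velocity $v$ and acceleration $-\Gamma_\theta(v)$. Differentiating (7) twice along this line gives (6).

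(b) The functions $\eta$ and $\psi\circ\eta$ have bounded holomorphic extensions to some polydisc $\{|\zeta|<a\}$. If $a$ is small, then for each such $\zeta$ we have $\operatorname{Re}\eta(\zeta)=\eta(\theta^*)$ for some $|\theta^*|<1$. Thus (5) extends $f(x-\cdot)$ to this polydisc, with

$$|f(x-\zeta)|\le Cf(x-\theta^*)\le Cf(x),$$

uniformly in almost all $x$. Now apply both parts of Lemma 10. Integrating (4) shows that $f_c$ is a probability density.

(c) After tilting $\nu$ and transforming $t$ linearly, we may assume $\eta(\theta)=\theta$. Then $\nabla^2\psi\le K^2I$, so for $\sigma<1/K$,

$$Z:=\int e^{\psi(u)-\|u\|^2/(2\sigma^2)}\,du<\infty.$$

Put $\theta=x-y$ in (5), multiply by $e^{-\|x-y\|^2/(2\sigma^2)}$ and integrate over $x$. Completing the square, we obtain

$$Zf(y)=\iint\exp\Big(-\frac{\|y-x+\sigma^2t\|^2}{2\sigma^2}\Big)\,e^{\sigma^2\|t\|^2/2}\,m_x(dt)\,dx.$$

Thus $\mu$ is the convolution of $N(0,\sigma^2I)$ with a positive measure, which must have mass one. ∎

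**Lemma 12.** *Let $d=1$ and choose $\omega_0>0$ with $|\hat\mu|\ge1/2$ on $[0,\omega_0]$. Let $P_\theta$ be either $\mu*\delta_\theta$ or, with $\mu$ symmetric, the noncentral law. Consider a bounded exponential representation on an open interval $\Theta$, where $\Theta\subset(2\pi/\omega_0,\infty)$ in the noncentral case.*

(a) *$\eta'$ has no zeros, and $|\eta'(\theta')|\le Ce^{C|\theta'-\theta|}\,|\eta'(\theta)|$ for all $\theta,\theta'\in\Theta$.*

(b) *Let $\theta_n\in\Theta$ be such that every compact set is eventually contained in $\Theta-\theta_n$. Then a subsequence of*

$$\eta_n(h):=\frac{\eta(\theta_n+h)-\eta(\theta_n)}{\eta'(\theta_n)}$$

*converges locally uniformly to the link of a bounded exponential representation of $\{\mu*\delta_h:h\in\mathbb R\}$.*

*Proof.* (a) At each $\theta\in\Theta$ there is a function $\phi$ with $|\phi|\le1$ and

$$\Big|\frac d{d\theta}\int\phi\,dP_\theta\Big|\ge\kappa:=\omega_0/4 .$$

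In the location case take $\phi(x)=e^{i\omega_0x}$. In the noncentral case take $\phi(x)=\cos\omega x$, which has integral $\hat\mu(\omega)\cos\omega\theta$. Here $\omega\in[\omega_0/2,\omega_0]$ is chosen so that $|\sin\omega\theta|=1$ at the given point.

Let $m(\lambda)=E|T-T'|$, with $T,T'$ independent and distributed according to $W_\lambda$. The derivative above equals $\eta'(\theta)E[\phi(Y)(T-ET)]$. Since $E|T-ET|\le m\le(2\psi'')^{1/2}$, we get

$$\kappa\le|\eta'(\theta)|\,m(\eta(\theta))\le\sqrt2\,K.\tag{8}$$

Moreover $m'=\operatorname{Cov}(|T-T'|,T+T')$, so $|m'|\le2\psi''$ by the Cauchy–Schwarz inequality. Therefore

$$\Big|\frac d{d\theta}\log m(\eta(\theta))\Big|\le\frac{2J(\theta)}{|\eta'(\theta)|\,m(\eta(\theta))}\le\frac{2K^2}\kappa .$$

Together with (8), this proves (a).

(b) Let $R_n$ be the law of $\big(\eta'(\theta_n)(T-ET),\,Y-\theta_n\big)$ under $\theta_n$. Let $\psi_n$ be the cumulant generating function of its first component. Then

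$$e^{\eta_n(h)t-\psi_n(\eta_n(h))}\,R_n(dt,dx)\tag{9}$$

has second marginal $P_{\theta_n+h}*\delta_{-\theta_n}$. In both cases this marginal converges weakly to $\mu*\delta_h$. Further,

$$\psi_n(0)=\psi_n'(0)=0,\qquad \eta_n'(h)^2\,\psi_n''(\eta_n(h))\le K^2.$$

By (a), the functions $\eta_n'$ are positive and bounded away from $0$ and $\infty$ on compact sets, uniformly in $n$. It follows that the $\psi_n\circ\eta_n$ are locally uniformly bounded. The sequence $(R_n)$ is tight, as its first marginals are centered with variance at most $K^2$.

Along a subsequence, $R_n\to R$ weakly and $\eta_n\to\tilde\eta$ locally uniformly, where $\tilde\eta$ is strictly increasing and locally Lipschitz. On each compact subset of the open interval $H=\tilde\eta(\mathbb R)$ the $\psi_n$ are eventually uniformly bounded. For fixed $h$, therefore, $e^{\eta_n(h)t}$ is bounded in $L^p(R_n)$ for some $p>1$.

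By uniform integrability and Vitali's theorem, $\psi_n$ and its derivatives converge locally uniformly on $H$ to the cumulant generating function $\tilde\psi$ of the first marginal of $R$ and its derivatives. We may also pass to the weak limit in (9). Disintegrating $R$ then gives (1) for $\mu*\delta_h$, with link $\tilde\eta$.

As in the proof of Lemma 11(a), the inverse of $\tilde\eta$ is real analytic. Its derivative has no zeros because $\tilde\eta$ is locally Lipschitz. Hence $\tilde\eta$ is smooth. Finally, for $h<h'$,

$$\int_{\eta_n(h)}^{\eta_n(h')}\psi_n''(\lambda)^{1/2}\,d\lambda\le K(h'-h).$$

Taking limits and differentiating shows that the new representation has information at most $K^2$. ∎

**Proof of Theorem 1.** Let $X\sim\mu$. If $X=\sigma Z+V$ with $Z$ standard normal and $V$ independent of $Z$, take $T=\sigma Z+\theta$ and $Y=T+V$. Then $J=\sigma^{-2}$. If $X=b\log E+V$ with $V$ independent of $E$, take $T=e^{\theta/b}E$ and $Y=b\log T+V$. Then $J=b^{-2}$. This proves sufficiency.

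For necessity, Lemma 12(b) allows us to assume $\Theta=\mathbb R$ and $\eta'>0$. With $\Gamma=\eta''/\eta'$, inequality (6) gives

$$g''(x)+\Gamma(\theta)g'(x)\ge-K^2\quad\text{for all }x,\theta.$$

Suppose $\Gamma(\theta)<0$. Then $g''>0$ wherever $g'>K^2/|\Gamma(\theta)|$. If $g'$ exceeded this level at some point, it would do so at all later points, contradicting the integrability of $f$. The same argument applies to $g(-x)$ if $\Gamma(\theta)>0$. Hence

$$\Gamma<0\text{ somewhere}\ \Rightarrow\ \sup g'<\infty,\qquad \Gamma>0\text{ somewhere}\ \Rightarrow\ \inf g'>-\infty.\tag{10}$$

*Case 1: $\Gamma$ takes both signs.* By (10) and Lemma 11(b), $\mu$ has a factor $\mathrm{HS}(c)$. This is the law of $(2c)^{-1}\log(G/G')$ for independent gamma variables $G,G'$ of shape $1/2$. Also, $G$ is distributed as the product of a standard exponential variable and an independent $\mathrm{Beta}(1/2,1/2)$ variable. So $\mu$ has a Gumbel factor.

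In the remaining cases $\Gamma$ does not change sign. Reflecting $x$, $\theta$ and $t$ if necessary, we assume that $\eta'$ is positive and nonincreasing. For $L>0$ put

$$q(L)=\sup_\theta\frac{\eta'(\theta+L)}{\eta'(\theta)}\le1.$$

*Case 2: $q(L)=1$ for all $L$.* Choose $\theta_n$ with $\eta'(\theta_n+n)/\eta'(\theta_n-n)\to1$. Then $\eta_n(h)\to h$ in Lemma 12(b). By Lemma 11(c), $\mu$ has a normal factor.

*Case 3: $q(L)<1$ for some $L$.* We proceed in three steps.

*Step 1: normalization.* Put $s(\theta)=\int_\theta^\infty\eta'(u)\,du$. Then $s\le L\eta'/(1-q(L))$, and Lemma 12(a) gives $s\ge\eta'/C$. The function $v=-\log s$ therefore satisfies

$$1/C\le v'\le C.\tag{11}$$

In particular, $s$ maps $\mathbb R$ onto $(0,\infty)$. After tilting $\nu$ we may assume $\eta=-s$. Let $A(s)=\int e^{-st}\nu(dt)$. The bound on $J$ and (11) give

$$0\le(\log A)''(s)\le C/s^2.$$

So the mean $-(\log A)'(s)$ decreases to a finite limit as $s\to\infty$. By translating $t$ we make this limit zero. Then $0\le-(\log A)'(s)\le C/s$. Thus $A$ is nonincreasing, which forces $\nu$ to be concentrated on $[0,\infty)$. Integration also gives

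$$A(s/2)\le CA(s)\quad\text{for all }s>0.\tag{12}$$

*Step 2: extension of $v$ to a strip.* Choose $\omega>0$ with $\hat\mu(\omega)\ne0$, and put

$$B(w)=A(e^{-w}),\qquad B_\omega(w)=\iint\exp(-te^{-w}+i\omega x)\,Q(t,dx)\,\nu(dt).$$

For $|\zeta|<1/3$ we have $\operatorname{Re}e^{-\zeta}>1/2$. By (12), both functions are holomorphic and bounded in modulus by $CB(w)$ on the disc of radius $1/3$ about any real $w$. Lemma 10(a) gives $B\in\mathcal A$. Consequently $\Phi=B_\omega/(\hat\mu(\omega)B)$ is bounded and holomorphic in a strip about $\mathbb R$.

On $\mathbb R$ we have $\Phi=e^{i\omega p}$, where $p$ is the inverse function of $v$. As $|\Phi|=1$ there, Cauchy's estimate shows that $|\Phi|\ge1/2$ in a narrower strip. Hence $p'=\Phi'/(i\omega\Phi)$ and $p''$ have bounded holomorphic extensions to some strip. In view of (11), there is an $r>0$ with

$$\Big|\frac{p'(w+\zeta)}{p'(w)}-1\Big|\le\frac12\quad\text{for all }w\in\mathbb R,\ |\zeta|\le r.$$

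So $p$ is injective on each of these discs, and the image contains the disc of radius $rp'(w)/2$ about $p(w)$. These radii are bounded below. The local inverses agree with $v$ at real points, hence with each other. Thus $v$ extends holomorphically to a strip in which $v'$ is bounded and $\operatorname{Re}v'>0$.

It follows that $h(\theta):=1/B(v(\theta))$ belongs to $\mathcal A$. It also follows that, for all large $\gamma$,

$$-\pi/\gamma<\operatorname{Im}\theta<0\quad\Longrightarrow\quad-\pi<\operatorname{Im}v(\theta)<0.\tag{13}$$

*Step 3: the Gumbel factor.* Fix such a $\gamma$, large enough for (4) to hold for $h$ with $c=\gamma/2$. Put $y=e^{-\gamma\theta}$.

As a function of $y$, $s=e^{-v}$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and tends to $0$ as $y\downarrow0$. By (13) it maps the upper half-plane into itself. A function with these properties is a Bernstein function [9, Theorem 6.2]. Therefore $e^{-ts}$ is completely monotone in $y$ for each $t\ge0$ [9, Theorem 3.7].

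Next,

$$\frac{\operatorname{sech}(c(\theta-u))}{y}=\frac{2e^{cu}}{y^{1/2}(1+e^{2cu}y)}$$

is completely monotone in $y$. By (4), so is $h(\theta)/y$.

Fix an $x$ for which (5) holds and $m_x$ is concentrated on $[0,\infty)$. Products and convergent mixtures preserve complete monotonicity, so

$$\frac{f(x-\theta)}y=\frac{h(\theta)}y\int e^{-ts}\,m_x(dt)$$

is completely monotone in $y$. Bernstein's theorem, with $u=x-\theta$, gives a positive measure $\rho$ such that

$$f(u)=\int_{[0,\infty)}e^{\gamma(u-x)}\exp\big(-ae^{\gamma(u-x)}\big)\,\rho(da).$$

As $f$ is integrable, $\rho(\{0\})=0$. For $a>0$ the integrand is a multiple of a translate of $\gamma e^{\gamma u}\exp(-e^{\gamma u})$, the density of $\gamma^{-1}\log E$. Hence $\mu$ has a Gumbel factor. ∎

**Proof of Theorem 3.** Assume (a). After increasing $\theta_0$ if necessary, Lemma 12(b) with $\theta_n\to\infty$ gives a bounded exponential representation of the location family of $\mu$ on $\mathbb R$. If its link is affine, Lemma 11(c) gives a normal factor. Otherwise $g'$ is bounded on one side by (10). By symmetry $g'$ is odd, so it is bounded, and Lemma 11(b) applies. This proves (b).

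Assume (b), and write $X=S+V$ with independent summands, where $S$ is normal or hyperbolic secant. The characteristic function of $S$ is positive, so $V$ is symmetric. Hence

$$|X+\theta|\overset d=\big|\,|S+\theta|+V\big|,\tag{14}$$

and it suffices to prove (c) for $S$. In the normal case this is a rescaling of (2).

The hyperbolic secant case is a variant of the calculation in [1]. With $z=\tanh^2(c\theta)$, the density of $|S+\theta|$ at $x>0$ is

$$(1-z)\cdot\frac{2c\operatorname{sech}(cx)}{\pi\,(1-z)^{1/2}\,(1-z\tanh^2(cx))}=(1-z)\sum_{k=0}^\infty z^kq_k(x),$$

where all $q_k$ are nonnegative. Integrating over $x$ and comparing coefficients shows that each $q_k$ is a probability density. This proves (c).

Finally, on $(0,\infty)$ the weights in (3) form exponential families with $J\equiv2/\sigma^2$ and $J\equiv4c^2$ respectively. So (c) implies (a). ∎

**Proof of Proposition 4.** Sufficiency is Lemma 10(b). Conversely, the density $h$ of $\mathrm{HS}(c)^{\otimes d}$ satisfies $|h(x+\zeta)|\le Mh(x)$ for all real $x$ and all $|\zeta|<\pi/(4c)$. This bound passes to $h*\mu_2$ for any distribution $\mu_2$, and Lemma 10(a) applies. ∎

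**Proof of Theorem 8.** For sufficiency, take the product of $d$ one-dimensional representations of the factor and add the independent remainder. For the last assertion, note that the remainder is invariant under sign changes, as its characteristic function shows. Then (14) holds jointly for all coordinates.

For necessity, Lemma 11(c) settles the case of an affine link. Otherwise $w:=\Gamma_\theta(v)\ne0$ for some $\theta$ and some unit vector $v$. By Lemma 11(b) it remains to show that $\nabla g$ is bounded.

We may assume that the symmetry group is closed. For a unit vector $\xi$, the function $O\mapsto w\cdot O\xi$ on the group is not identically zero, by irreducibility. It has Haar mean zero, as there is no nonzero fixed vector. By compactness of the unit sphere, its minimum is at most $-\kappa$ for some $\kappa>0$ independent of $\xi$.

Let $\Lambda(x)$ be the largest eigenvalue of $\nabla^2g(x)$. Applying (6) at the points $Ox$ gives

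$$\Lambda(x)\ge\kappa\|\nabla g(x)\|-K^2.\tag{15}$$

Next, use (7) on a small closed ball $U$ about $\eta(0)$ such that $\vartheta(U)$ lies in the unit ball. Jensen's inequality gives $f(x)\le C\int_Uf(x-\vartheta(\lambda))\,d\lambda\le C$, so $g$ is bounded above. The supporting hyperplane inequality at the center of $U$ gives

$$\|\nabla g(x)\|\le C\Big(1+\sup_{\|y-x\|\le1}g(y)-g(x)\Big).\tag{16}$$

Fix $x_0$, and put $\phi(x)=(1+\|x-x_0\|^2)^{1/2}$ and $L=2K^2/\kappa$. The function $g-L\phi$ attains its maximum at some $x_1$. With $r=\|x_1-x_0\|$,

$$\|\nabla g(x_1)\|=Lr/\phi(x_1),\qquad\Lambda(x_1)\le L/\phi(x_1).$$

Now (15) gives $L(\kappa r-1)\le K^2(1+r)$, so that $r\le R:=1+2/\kappa$.

By the choice of $x_1$, we have $g\le M:=g(x_1)+L(R+1)$ on the ball of radius $R+1$ about $x_0$. By (16), the function $F=1+M-g\ge1$ satisfies $\|\nabla F\|\le CF$ on the ball of radius $R$. Integrating along the segment from $x_1$ to $x_0$ yields

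$$\|\nabla g(x_0)\|\le Ce^{CR}F(x_1)=Ce^{CR}\big(1+L(R+1)\big).$$

This bound does not depend on $x_0$. ∎

**Proof of Theorem 9.** The link is continuous and injective, and we may assume that it is increasing. Let $H$ be its range. Define $u$ on $H$ by $u(\eta(\theta))=\theta^2$, and put $A=e^\psi$. For $Y\sim\chi_n^2(\theta^2)$ and $\tau<1/2$,

$$EY=n+\theta^2,\qquad Ee^{\tau Y}=(1-2\tau)^{-n/2}\exp\Big(\frac{\tau\theta^2}{1-2\tau}\Big).$$

By (1), the functions $D=A\cdot(n+u)$ and $A_\beta=Ae^{\beta u}$, $\beta>-1/2$, are therefore Laplace transforms of positive measures on $H$. They extend holomorphically to $\{\operatorname{Re}\zeta\in H\}$, and $u=D/A-n$ extends meromorphically. Since $e^u=A_1/A$ is meromorphic too, $u$ has no poles.

Letting $\beta\to\infty$ in $|A_\beta(\zeta)|\le A_\beta(\operatorname{Re}\zeta)$ gives

$$\operatorname{Re}u(\zeta)\le u(\operatorname{Re}\zeta).\tag{17}$$

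This holds where $A(\zeta)\ne0$, and by continuity everywhere. Letting $\beta\downarrow-1/2$ in $(\log A_\beta)''\ge0$ gives $\psi''\ge u''/2$ on $H$. As $u'\eta'=2\theta$, we obtain

$$J=\frac{4u\,\psi''}{(u')^2}\ge\frac{2u\,u''}{(u')^2}.\tag{18}$$

Suppose that $J(\theta)\le2(1-\epsilon)$ for all large $\theta$, with $0<\epsilon<1$. By (18), $u^\epsilon$ is concave near the right end of $H$. Since $u$ tends to infinity there, $H$ is unbounded to the right and $u(\lambda)=O(\lambda^{1/\epsilon})$. After tilting $\nu$ we may assume $[0,\infty)\subset H$.

For $\lambda>0$, apply the Borel–Carathéodory inequality on the disc of radius $\lambda$ about $\lambda+iy$. With (17) it gives

$$|u(\zeta)|\le2u(2\lambda)+3|u(\lambda+iy)|\quad\text{for }|\zeta-\lambda-iy|\le\lambda/2.\tag{19}$$

We now use the atom. The function $\varphi(y)=A(1+iy)/A(1)$ is the characteristic function of $W_1$. By Wiener's lemma,

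$$\frac1L\int_{y_0}^{y_0+L}|\varphi(y)|^2\,dy\ \longrightarrow\ \sum_tW_1(\{t\})^2>0\qquad(L\to\infty).$$

The convergence is uniform in $y_0$, because for $a\neq0$ the corresponding average of $e^{iay}$ has modulus at most $\min\{1,2/(L|a|)\}$.

So there are $L,\kappa>0$ such that every interval of length $L$ contains a $y$ with $|A(1+iy)|\ge\kappa$. At such points $|u(1+iy)|\le n+D(1)/\kappa$. Put $N(\lambda)=\sup_y|u(\lambda+iy)|$. A bounded number of applications of (19) with $\lambda=1$ shows that $N(1)<\infty$.

By (19) again,

$$N(\lambda')\le2u(2\lambda)+3N(\lambda)\quad\text{for }\lambda\le\lambda'\le3\lambda/2.$$

Hence $N$ is locally bounded on $[1,\infty)$ and grows at most polynomially. By Hadamard's three lines theorem, $\log N$ is convex. A convex function on $[1,\infty)$ that is bounded above by $C(1+\log\lambda)$ is nonincreasing. Thus $u(\lambda)\le N(1)$ for all $\lambda\ge1$, contradicting $u(\lambda)\to\infty$. ∎
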